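# Lower Bounds on the $\ell^2$-gain of Event-triggered Try-once-discard Control under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control systems with event-triggered try-once-discard protocols have been analyzed through a sector model, which keeps an inequality on the transmission errors and forgets the protocol. We bound what this step can lose as the sampling period $h$ tends to zero, for a fixed linear plant and controller with noise on every sensor and relative thresholds at most $d<1$. The limiting $\ell^2$-gain from the noise is never below that of the sector model at the lower threshold. Suppose further that there are $n\ge2$ sensors and that the performance signal dominates the noise-free measurement. Then the inverse square of the limiting gain exceeds that of the gain $\Gamma$ of the full sector model by at most $O((1+1/\Gamma)^2/n)$. If $\Gamma=\infty$, the squared limiting gain is at least $n/(1-d/\operatorname{artanh}d)-O(1)$, and this is sharp for a set of thresholds $d$ of density one at zero. Practical stability has no such converse: a second-order loop remains practically stable far beyond the sector limit, with a gain of exact order $h^{-1/2}$.

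## I. Introduction

In event-triggered control, a measurement is sent only when the value held by the controller has become too inaccurate [2], [3]. When several sensors share a network, the try-once-discard (TOD) protocol gives access to the sensor with the largest error [4], [5]. Wakaiki [1] combined the two mechanisms by means of a lower and an upper threshold, and let the feedback gain depend on the largest relative error. Linear matrix inequalities (LMIs) for practical stability and for the $\ell^2$-gain from measurement noise were derived there.

These LMIs use one property of the protocol, namely that each error lies in a sector determined by the current measurement. They therefore apply to a *sector model*, in which the errors move freely in their sectors. This looks wasteful. In the true loop a held value is constant between transmissions, a transmission resets the error, and the TOD rule starts to serve the sensors well before the upper threshold is reached. Models that retain the hold can give less conservative stability conditions for periodic event-triggered control [3], and an exact reduction of $L_2$-gain analysis to a piecewise linear system is given in [6].

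Less is known about lower bounds. Antunes and Hespanha [7] showed, under technical assumptions, that event triggering cannot improve both the $\ell^2$-gain from process disturbances and the transmission rate of optimal periodic control. Measurement noise can destroy minimum inter-event times [8], [9], and false data can deceive a triggering condition [10]. In robust control, scaled small-gain conditions are necessary when the perturbation ranges over all structured time-varying operators [11], but a protocol is one fixed operator. We know of no earlier result that bounds the gain of an event-triggered loop from below by the gain of its sector model.

We prove such bounds as the sampling period tends to zero, assuming that noise enters every sensor and that the relative thresholds are at most $d<1$.

1. The true gain is at least the gain of the sector model at the lower threshold. If the thresholds coincide and the performance signal determines the state, the sector model is exact (Theorem III.2).
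2. If there are $n\ge2$ sensors and the performance signal dominates the noise-free measurement, the TOD rule is worth only $O(1/n)$ in the inverse squared gain, for fixed $d$ and model gains bounded away from zero. This holds for every bounded adaptive gain (Theorem III.3).
3. When the model gain is infinite, the leading constant in item 2 is $1-d/\operatorname{artanh}d$. It is optimal for a set of $d$ of density one at zero (Theorem III.4).
4. For one family of second-order loops, the thresholds that preserve practical stability exceed the sector limit by an arbitrarily large factor (Theorem III.5).

The proofs use the noise to program the protocol. Two corrupted samples place any vector in the hold, and their energy is negligible under fast sampling. One oscillating sensor can then win every arbitration, which starves the other sensors and selects the feedback gain. The oscillation we use is a rotation of a circle in logarithmic coordinates. The tools are classical: averaging of chattering inputs [12], Fourier estimates for rotations [13], and the instability of a switched oscillator [14].

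Section II introduces the loop and its sector model. Section III contains the bounds and the examples that delimit them. Section IV returns to the batch reactor of [1], and Section V lists what remains open.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_2$ for the $\ell^2$- or $L^2$-norm over the horizon under consideration. The vector of ones is $\mathbf 1$. A step function has finitely many pieces. In the protocol, $\alpha/0$ is $+\infty$ for $\alpha>0$ and $-\infty$ for $\alpha\le0$. We set $1/\infty=0$. The letter $M$ denotes positive constants that do not depend on $h$ or on the trajectory and may change from line to line.

## II. Problem Statement

Let the plant $\dot x=A_cx+B_cu$ be sampled with period $h\le1$ and a zero-order hold:
$$
x[k+1]=Ax[k]+Bu[k],\qquad y[k]=Cx[k]+w[k],\qquad z[k]=Fx[k],\tag{1}
$$
where $A=e^{A_ch}$ and $B=\int_0^he^{A_ct}B_c\,dt$. The measurement $y[k]$ and the noise $w[k]$ lie in $\mathbb R^n$. This is the system of [1] with noise matrix $D=I$, the choice made in the example of that paper.

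Fix $0\le\Delta_{\min}\le\Delta_{\max}$, $\lambda_i>0$, and $\delta_i\ge0$. We assume throughout that
$$
0<d:=\Delta_{\max}\max_i\lambda_i<1 .
$$
The vector $\tilde y[k]$ collects the values last sent up to time $k$, with $\tilde y[-1]=0$.

**Event-triggered TOD protocol [1]:** At time $k$, compute
$$
E_i':=\frac{|\tilde y_i[k-1]-y_i[k]|-\delta_i}{\lambda_i|y_i[k]|},\qquad i=1,\dots,n .
$$

1. If $\max_iE_i'<\Delta_{\min}$, nothing is sent.
2. If $\max_iE_i'\ge\Delta_{\max}$, every $y_i[k]$ with $E_i'\ge\Delta_{\max}$ is sent.
3. In the remaining case, one $y_i[k]$ with the largest $E_i'$ is sent. Ties are broken by any fixed priority order. $\square$

We also allow $\Delta_{\min}=\Delta_{\max}$, which gives ordinary sensor-wise periodic event triggering. Let $E[k]$ be the point of $[\Delta_{\min},\Delta_{\max}]$ nearest to $\max_iE_i'$. The controller is
$$
u[k]=K(E[k])\,\tilde y[k],
$$
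where $K$ is any bounded matrix-valued function. This covers the gain-scheduling and switching controllers of [1]. The matrices $A_c,B_c,C,F$, the function $K$, and the protocol parameters do not depend on $h$. The protocol guarantees
$$
|\tilde y_i[k]-y_i[k]|\le\lambda_iE[k]\,|y_i[k]|+\delta_i .\tag{2}
$$

**Definition II.1 (Practical stability and $\ell^2$-gain).** The loop is *practically stable* if, for each bound on $\sup_k\|w[k]\|$, there is a bound on $\limsup_k\|x[k]\|$ valid for all initial states. Its *$\ell^2$-gain* $\gamma(h)\in[0,\infty]$ is the infimum of the numbers $\gamma\geq0$ such that $\|z\|_2\le\gamma\|w\|_2$ for all $w\in\ell^2$, when $x[0]=0$ and all $\delta_i=0$. We put
$$
\gamma_*:=\liminf_{h\to0}\gamma(h).
$$

By causality, the same gain results if the inequality is required on all finite horizons.

**Definition II.2 (Sector model).** A pair $(E,\Theta)$ is *admissible* if $E\in[\Delta_{\min},\Delta_{\max}]$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $|\theta_i|\le\lambda_iE$. The *sector model* is (1) with
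$$
u[k]=K(E[k])(I+\Theta[k])y[k],
$$
where the admissible pairs $(E[k],\Theta[k])$ are arbitrary. Its worst-case $\ell^2$-gain is $\hat\gamma(h)$. Its continuous-time version is
$$
\dot x=A_cx+B_cK(E)(I+\Theta)y,\quad x(0)=0,\quad w=y-Cx,\quad z=Fx,\tag{3}
$$
where $(y,E,\Theta)$ is a step function on a finite interval and $(E,\Theta)$ is admissible. Let $\Gamma\in[0,\infty]$ be the infimum of the numbers $\gamma\geq0$ such that $\|z\|_2\le\gamma\|w\|_2$ along all solutions of (3). Define $\Gamma_0\le\Gamma$ in the same way, with the restriction $E\equiv\Delta_{\min}$.

By (2), we have $\gamma(h)\le\hat\gamma(h)$. Any bound proved from (2) alone, including those of [1], is at least $\hat\gamma(h)$. Our problem is to find how far $\gamma(h)$ can lie below $\hat\gamma(h)$.

## III. Main Results

### A. The lower threshold

In Sections III-A to III-C, all $\delta_i$ are zero. The noise $w[k]=y[k]-Cx[k]$ makes the sensors read any prescribed sequence $y[k]$.

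The two consecutive readings $0,\psi$ *load* an arbitrary vector $\psi$ into the hold. At the first reading, every sensor with a nonzero held value has $E_i'=+\infty$, so $\tilde y$ becomes $0$. At the second, every sensor with $\psi_i\ne0$ has $E_i'=1/\lambda_i>\Delta_{\max}$, so $\tilde y$ becomes $\psi$.

A *pattern* is a finite sequence of readings that begins with $0$. The inputs generated during a pattern depend neither on the past nor on $h$. To each pattern we attach the averages $(\mu,\nu,v)$ of $y[k]$, $\|y[k]\|^2$, and $u[k]$ over its length. A limit of such triples is called *attainable*.

**Lemma III.1.** *Let $(\mu,\nu,v)$ be a step function on $[0,T]$ with attainable values, and let $\dot x=A_cx+B_cv$, $x(0)=0$. If $\gamma_*<\infty$, then*
$$
\int_0^T\|Fx\|^2dt\le\gamma_*^2\int_0^T\big(\nu-2\mu^\top Cx+\|Cx\|^2\big)dt .\tag{4}
$$

*Proof.* Both sides are continuous in the finitely many values of the step function. We may therefore assume that each value comes from a pattern. Given $h$, repeat that pattern at the sampling times in the corresponding interval, cutting the last copy short.

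Regard $y[k]$, $\|y[k]\|^2$, and $u[k]$ as step functions of time. They are bounded uniformly in $h$, and their primitives differ from those of $\mu$, $\nu$, and $v$ by $O(h)$. Integration by parts in the variation-of-constants formula gives $\max_{kh<T}\|x[k]-x(kh)\|\to0$. Hence
$$
h\sum_{kh<T}\|z[k]\|^2\quad\text{and}\quad h\sum_{kh<T}\|y[k]-Cx[k]\|^2
$$
converge to the two integrals in (4). Let $h\to0$ along a sequence with $\gamma(h)\to\gamma_*$. ∎

**Theorem III.2.** *For the loop of Section II, the following hold.*

*(a) $\gamma_*\ge\Gamma_0$.*

*(b) If $F$ has full column rank, then $\lim_{h\to0}\hat\gamma(h)=\Gamma$, and hence $\limsup_{h\to0}\gamma(h)\le\Gamma$.*

*(c) Let $F$ have full column rank. If $\Delta_{\min}=\Delta_{\max}$, or if $n=1$ and $K$ is constant, then $\lim_{h\to0}\gamma(h)=\Gamma_0$.*

*Proof.* 1. Fix $y\in\mathbb R^n$. If $\Delta_{\min}>0$, take $\Theta$ with $|\theta_i|<\lambda_i\Delta_{\min}$ for all $i$; otherwise take $\Theta=0$. Consider the pattern
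$$
0,\ (I+\Theta)y,\ y,\ y,\ \dots,\ y .
$$
After the first two readings, $\tilde y$ stays equal to $(I+\Theta)y$ and $E[k]=\Delta_{\min}$. Letting the length tend to infinity shows that
$$
\big(y,\ \|y\|^2,\ K(\Delta_{\min})(I+\Theta)y\big)\tag{5}
$$
is attainable. The attainable set is closed, so this holds whenever $(\Delta_{\min},\Theta)$ is admissible. If $\gamma_*<\infty$, Lemma III.1 now gives $\|z\|_2\le\gamma_*\|w\|_2$ for every solution of (3) with $E\equiv\Delta_{\min}$. This proves (a).

2. Sampling a step function $(y,E,\Theta)$ and passing to the limit as in Lemma III.1 gives $\liminf_{h\to0}\hat\gamma(h)\ge\Gamma$.

Conversely, let $\Gamma<\infty$, and take a trajectory of the discrete-time sector model on a finite horizon with $x[0]=0$. Holding $y[k],E[k],\Theta[k]$ between samples gives a solution of (3) with $x(kh)=x[k]$. Since $\|u[k]\|\le M(\|x[k]\|+\|w[k]\|)$ and $F$ has full column rank,
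$$
\|x(t)-x[k]\|\le Mh\big(\|z[k]\|+\|w[k]\|\big),\qquad kh\le t\le(k+1)h .
$$
The definition of $\Gamma$ therefore yields, for the sequences $z$ and $w$,
$$
\|z\|_2\le\Gamma\|w\|_2+Mh\big(\|z\|_2+\|w\|_2\big).
$$
The constant does not depend on the horizon, and (b) follows.

3. In both cases of (c), every trajectory of the true loop is a trajectory of the sector model with $E\equiv\Delta_{\min}$. Step 2 applied to that model gives $\limsup_{h\to0}\gamma(h)\le\Gamma_0$. Together with (a), this proves (c). ∎

### B. The upper threshold

An error above the lower threshold survives only while other sensors keep winning the arbitration. The next theorem bounds the noise energy needed to arrange this. Define
$$
c(\epsilon):=1-\frac{\epsilon}{\operatorname{artanh}\epsilon}=\frac{\epsilon^2}{3}+O(\epsilon^4),\qquad b:=\frac d{1-d}.
$$
The power series of $\operatorname{artanh}$ shows that $c$ is increasing on $(0,1)$ and that $0<c(\epsilon)\le\epsilon^2$.

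**Theorem III.3.** *For the loop of Section II, assume that $n\ge2$, that $\|Cx\|\le\|Fx\|$ for all $x$, and that $\Gamma>0$. Put $g:=1/\Gamma$. Then*
$$
\frac1{\gamma_*^2}\le g^2+\frac{2b}{n}\,g(1+g)+\frac1n\Big(c(d)+\frac{b^2}{n-1}\Big)(1+g)^2 .\tag{6}
$$
*In particular, if $\Gamma=\infty$, then*
$$
\gamma_*^2\ge\frac{n}{c(d)+b^2/(n-1)} .\tag{7}
$$

*Proof.* 1. We first construct readings whose relative change is exactly $\epsilon\in(0,1)$ at every step. Exactness matters because $K$ is arbitrary. Put
$$
L:=\log\frac{1+\epsilon}{1-\epsilon},\qquad \omega(\epsilon):=\frac{-\log(1-\epsilon)}{L},\tag{8}
$$
and define a map of $[1-\epsilon,1+\epsilon)$ into itself by
$$
R_\epsilon(\rho):=\begin{cases}\rho/(1-\epsilon)&\text{if }\rho<1-\epsilon^2,\\ \rho/(1+\epsilon)&\text{otherwise.}\end{cases}
$$
Then $|\rho-R_\epsilon(\rho)|=\epsilon R_\epsilon(\rho)$. The coordinate $t=(\log\rho)/L$ identifies the interval with $\mathbb R/\mathbb Z$ and turns $R_\epsilon$ into the rotation by $\omega(\epsilon)$. Since $dt=d\rho/(L\rho)$,
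$$
\int\rho\,dt=\int\rho^2dt=\frac{2\epsilon}L=1-c(\epsilon),\qquad\int(\rho-1)^2dt=c(\epsilon).\tag{9}
$$

Take $Q$ starting points $\rho_0$ that are equally spaced on the circle. Their images under each iterate are again equally spaced. The averages of $\rho$ and $\rho^2$ over the $Q^2$ points $R_\epsilon^m(\rho_0)$, $1\le m\le Q$, are thus averages of Riemann sums. They converge to the integrals in (9) as $Q\to\infty$.

2. Fix an admissible pair with $E>0$ and $|\theta_i|<\lambda_iE$ for all $i$, and a vector $y$ with nonzero entries. Put
$$
\epsilon_i:=\lambda_iE,\qquad c_i:=c(\epsilon_i),\qquad r_i:=\frac{\theta_i+c_i}{1+\theta_i},\qquad s_i:=1+\frac{r_i}{n-1}.
$$
The number $1-r_i=(1-c_i)/(1+\theta_i)$ lies between $1-\epsilon_i$ and $1/(1-\epsilon_i)$, so $|r_i|\le b$.

For a sensor $j$ and a starting point $\rho_0$ of $R_{\epsilon_j}$, form the following pattern. First load the vector whose $j$th entry is $\rho_0y_j$ and whose other entries are $(1+\theta_i)s_iy_i$. Then, for $m=1,\dots,Q$, let sensor $j$ read $R^m_{\epsilon_j}(\rho_0)y_j$, and let every other sensor $i$ read $s_iy_i$.

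At each of these $Q$ steps, $E_j'=E$ and $E_i'\le|\theta_i|/\lambda_i<E$ for $i\ne j$. Under rule 2 or rule 3, only sensor $j$ transmits, and $E[k]=E$.

Concatenate these patterns over all $n$ sensors and all $Q$ starting points, and let $Q\to\infty$. The loading steps do not contribute to the limiting averages. By (9), the average of $\tilde y_i$ tends to
$$
\Big(\frac{1-c_i}{n}+\frac{n-1}{n}(1+\theta_i)s_i\Big)y_i=(1+\theta_i)y_i .
$$
We obtain an attainable triple $(\mu,\nu,v)$ with
$$
v=K(E)(I+\Theta)y .\tag{10}
$$

3. The relative deviation $y_i[k]/y_i-1$ has limiting mean and mean square
$$
a_i=\frac{r_i-c_i}{n}=\frac{\theta_i(1-c_i)}{n(1+\theta_i)},\qquad \kappa_i=\frac1n\Big(c_i+\frac{r_i^2}{n-1}\Big).
$$
Thus $|a_i|\le b/n$ and $\kappa_i\le\kappa:=\frac1n\big(c(d)+\frac{b^2}{n-1}\big)$. For any $\xi\in\mathbb R^n$ and $w:=y-\xi$,
$$
\begin{aligned}
\nu-2\mu^\top\xi+\|\xi\|^2&=\sum_{i}\big(w_i^2+2a_iy_iw_i+\kappa_iy_i^2\big)\\
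&\le\|w\|^2+\frac{2b}n\|y\|\|w\|+\kappa\|y\|^2 .
\end{aligned}\tag{11}
$$

For fixed $E$, the triple is continuous in $(y,\Theta)$. By closedness, an attainable triple satisfying (10) and the bound (11) exists for every $y$ and every admissible pair with $E>0$. For $E=0$, use (5).

4. We may assume $\gamma_*<\infty$. Apply Lemma III.1 to these triples along any solution of (3). By (10), the state in the lemma is the state of that solution. Hence (11) and the Cauchy–Schwarz inequality give
$$
\|z\|_2^2\le\gamma_*^2\Big(\|w\|_2^2+\frac{2b}n\|y\|_2\|w\|_2+\kappa\|y\|_2^2\Big).
$$
Moreover, $\|y\|_2\le\|z\|_2+\|w\|_2$. Choosing solutions with $\|w\|_2/\|z\|_2\to g$ proves (6). ∎

*Remark.* The assumption $\|Cx\|\le\|Fx\|$ holds for $z=Cx$, and any $F$ of full column rank can be scaled to satisfy it. For such $F$, Theorem III.2(b) adds the inequality $g^2\le1/\gamma_*^2$, so (6) becomes a two-sided estimate. Its width depends only on $n$, $d$, and $\Gamma$.

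### C. Sharpness

The noise constructed above might appear inefficient. It could, for instance, use rule 2 to reset all sensors in one step whenever the rotation reaches an expensive phase. We now show that no strategy does better in the worst case, for most small thresholds.

**Theorem III.4.** *There is a set $\mathcal D\subset(0,1/5)$, with $(0,d_0)\setminus\mathcal D$ of Lebesgue measure $O(d_0^{4/3})$ as $d_0\to0$, that has the following property. Let $d\in\mathcal D$, $n\ge2$, $0\le\Delta_{\min}<d$, and $0<c'<c(d)$. Take*
$$
A_c=0,\quad B_c=1,\quad C=F=\mathbf 1\in\mathbb R^n,\quad\lambda_i=1,\quad\Delta_{\max}=d,
$$
*and the switching controller*
$$
K(E)=\begin{cases}0&\text{if }E\in W:=(d-2\eta,\,d-\eta],\\ -\frac1n\mathbf 1^\top&\text{otherwise.}\end{cases}
$$
*For every sufficiently small $\eta>0$,*
$$
\Gamma=\infty\qquad\text{and}\qquad\limsup_{h\to0}\gamma(h)^2\le\frac n{c'} .
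$$

*Proof.* Take $\eta$ so small that $d-2\eta>\Delta_{\min}$. In (3), we can drive $x$ to a nonzero value and then keep $E\in W$ and $w=0$ for an arbitrarily long time. Hence $\Gamma=\infty$.

1. We define $\mathcal D$. For $d\in(0,1/5)$, let $L$ and $\omega$ be given by (8) with $\epsilon=d$. Let $f$ be the $1$-periodic function with
$$
f(t)=(e^{Lt}-1)^2\qquad\text{when }1-d\le e^{Lt}\le1+d .
$$
It is Lipschitz continuous, is at most $d^2$, and has mean $c(d)$ by (9). Since $(\rho-1)^2>d^2$ outside $[1-d,1+d]$,
$$
(\rho-1)^2\ge f\big((\log|\rho|)/L\big)\qquad\forall\rho\ne0 .\tag{12}
$$

Over one period, $f'$ increases by $4Ld$ and then jumps back. Its total variation is therefore $8Ld\le17d^2$, and the Fourier coefficients of $f$ satisfy $|\hat f(l)|\le d^2/(2l^2)$ for $l\neq0$. Summing geometric series gives, for all $m$ and $t$,
$$
\Big|\sum_{j=0}^{m-1}f(t+j\omega)-m\,c(d)\Big|\le d^2S(\omega),\qquad S(\omega):=\sum_{l\ge1}\frac1{l^2|\sin\pi l\omega|}.\tag{13}
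$$
Set
$$
\mathcal D:=\{d\in(0,1/5):\ d^2S(\omega(d))\le1/5\}.
$$

Subadditivity of $s\mapsto s^{2/3}$ gives
$$
\int_0^1S(\omega)^{2/3}d\omega\le\sum_{l\ge1}l^{-4/3}\int_0^1|\sin\pi\omega|^{-2/3}d\omega<\infty .
$$
By Markov's inequality, the set of $\omega\in[0,1]$ with $S(\omega)>1/(5d_0^2)$ has measure $O(d_0^{4/3})$. The function $\omega(d)=\frac12+\frac d4+O(d^2)$ is analytic at $0$, so $\omega'\ge1/8$ near $0$. The measure estimate follows.

2. Fix $d\in\mathcal D$ and $c''\in(c',c(d))$. Call nonzero reals $\rho_1,\dots,\rho_m$ a *chain* if $\rho_{j-1}=(1\pm\epsilon_j)\rho_j$ with $\epsilon_j\in W$ for $j=2,\dots,m$. We claim that, for small $\eta$, every chain satisfies
$$
\sum_{j=1}^m(\rho_j-1)^2\ge c''m-\frac14 .\tag{14}
$$

Choose an integer $Q$ with $Q(c(d)-c'')\ge1/4$. Along a chain, $(\log|\rho_j|)/L$ advances by $\omega+O(\eta)$ modulo $1$. By (12), (13), and the Lipschitz continuity of $f$, a chain of length $m\le Q$ has sum at least $m\,c(d)-1/4$ once $\eta$ is small.

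Cut an arbitrary chain into pieces of length $Q$ and one shorter remainder. Each full piece contributes at least $c''Q$, and (14) follows.

3. We claim that, for any $N$ consecutive times of any trajectory and any $\xi\in\mathbb R$,
$$
\sum_k\Big(\|y[k]-\xi\mathbf 1\|^2-n\xi u[k]\Big)\ge\Big(c''N-\frac n4\Big)\xi^2 .\tag{15}
$$
The case $\xi=0$ is trivial. Dividing all signals by $\xi$ does not change $E[k]$, so we may take $\xi=1$. Call a time *idle* if $E[k]\in W$, and *active* otherwise.

At an active time the summand equals $\sum_i\big((y_i-1)^2+\tilde y_i\big)$. With $\sigma:=|y_i-1|$, inequality (2) gives
$$
(y_i-1)^2+\tilde y_i\ge\sigma^2-(1+d)\sigma+1-d\ge1-d-\frac{(1+d)^2}4\ge0.44 .
$$
Since $c''\le d^2\le0.04$, the summand is at least $n/4+c''$.

At an idle time, $u[k]=0$ and rule 3 applies. Exactly one sensor $i$ transmits, its reading is nonzero, and
$$
|\tilde y_i[k-1]-y_i[k]|=E[k]\,|y_i[k]| .
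$$
The summand is at least $(y_i[k]-1)^2$. Within a run of consecutive idle times, the values sent by any one sensor form a chain.

If $N_a$ of the $N$ times are active, there are at most $n(N_a+1)$ such chains, of total length $N-N_a$. By (14), the left side of (15) is at least
$$
N_a\Big(\frac n4+c''\Big)+c''(N-N_a)-\frac{n(N_a+1)}4=c''N-\frac n4 .
$$

4. Fix $N$ with $c''-n/(4N)\ge c'$. Consider a trajectory with $x[0]=0$ on a horizon $0\le k<H$, where $N$ divides $H$. Put $\xi[k]:=x[N\lfloor k/N\rfloor]$. Summing (15) over the blocks gives
$$
c'\|\xi\|_2^2\le\|y-\xi\mathbf 1\|_2^2-n\sum_k\xi[k]u[k].\tag{16}
$$

Here $x[k+1]=x[k]+hu[k]$ and $|u[k]|\le2(|x[k]|+\|w[k]\|)$. Consequently,
$$
\|x-\xi\|_2\le Nh\|u\|_2,\qquad 2h\sum_kx[k]u[k]+h^2\|u\|_2^2=x[H]^2\ge0 .
$$
Replacing $\xi$ by $x$ in (16) therefore yields
$$
c'\|x\|_2^2\le\|w\|_2^2+Mh\big(\|x\|_2^2+\|w\|_2^2\big),
$$
with $M$ independent of $H$. Since $\|z\|_2^2=n\|x\|_2^2$, we obtain $\gamma(h)^2\le n(1+Mh)/(c'-Mh)$ for small $h$. ∎

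*Remark.* Fix $d\in\mathcal D$, and consider all loops of Section II with this $d$, with $n$ sensors, with $\|Cx\|\le\|Fx\|$, and with $\Gamma=\infty$. Theorems III.3 and III.4 determine the smallest limiting gain in this class:
$$
\inf\gamma_*^2=\frac{n}{1-d/\operatorname{artanh}d}+O(1)\qquad(n\to\infty).
$$

### D. Practical stability

A loading step has little energy, but its amplitude is comparable to that of the state. The preceding arguments therefore say nothing about bounded noise acting on a large state. The next example shows that the sector model can be arbitrarily conservative for practical stability.

**Theorem III.5.** *For every $\Delta\in(0,1)$ there is $\zeta>0$ with the following property. Take*
$$
A_c=\begin{bmatrix}0&1\\-2&-2\zeta\end{bmatrix},\quad B_c=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad F=I,\quad K\equiv1,\quad\lambda_1=1,
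$$
*and any thresholds with $\Delta\le\Delta_{\min}\le\Delta_{\max}<1$. Then, for all sufficiently small $h$:*

*(a) the sector model has an unbounded solution with $w=0$, so the LMIs of [1] are infeasible;*

*(b) the true loop is practically stable for every $\delta_1\ge0$;*

*(c) $M^{-1}h^{-1/2}\le\gamma(h)\le Mh^{-1/2}$.*

*Proof.* 1. Write $x=(q,p)$, and put $e(t):=\tilde y[k]-q(t)$ for $kh\le t<(k+1)h$. Between samples,
$$
\dot q=p,\qquad\dot p=-q-2\zeta p+e,\qquad\dot e=-p .
$$
The positive definite form $V:=\frac12\big((p+\zeta q)^2+(1+\zeta^2)q^2+e^2\big)$ satisfies
$$
\dot V=-\zeta(p^2+q^2-qe)\le-\zeta\Big(p^2+\frac{q^2-e^2}2\Big).
$$

Just after the $k$th sampling instant, (2) gives $|e|\le d|q|+r$ with $r:=2|w[k]|+\delta_1$. By convexity, $e^2\le dq^2+r^2/(1-d)$. At that instant, therefore, $\dot V\le-2aV+Mr^2$ for some $a>0$ independent of $h$. The flow is linear, so the second-order Taylor remainder over one sampling interval is at most $Mh^2V$.

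A transmission sets $e=w[k]$ and thus raises $V$ by at most $w[k]^2/2$. For small $h$, the values $V_k$ just before the sampling instants consequently obey
$$
V_{k+1}\le(1-ah)V_k+M\big(w[k]^2+\delta_1^2\big).
$$
This proves (b) for every $\zeta>0$. Summation with $V_0=0$ and $\delta_1=0$ proves the upper bound in (c).

2. Put $\Omega_\pm:=\sqrt{1\pm\Delta/2}$ and $T:=\frac{\pi}{2\Omega_+}+\frac{\pi}{2\Omega_-}$. Let $\theta(t)=-\Delta/2$ for $t<\pi/(2\Omega_+)$, and let $\theta(t)=\Delta/2$ afterwards. With $\zeta=0$ and $u=(1+\theta(t))q$, the plant performs two quarter oscillations on $[0,T]$. Its transition matrix is
$$
\Phi=-\operatorname{diag}(\Lambda,\Lambda^{-1}),\qquad\Lambda:=\Omega_+/\Omega_->1 .
$$
Let $\mathcal C:=\{(q,p):|p|\le|q|\}$. There is $\varepsilon_0>0$ such that
$$
x\in\mathcal C,\quad\|x'-\Phi x\|\le\varepsilon_0\|x\|\quad\Longrightarrow\quad x'\in\mathcal C,\quad|q'|\ge\frac{1+\Lambda}2|q| .\tag{17}
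$$

Divide time into *cycles* of $\lceil T/h\rceil$ samples, and restart the clock in each cycle. In the sector model with $w=0$ and $\Theta[k]=\theta(kh)$, the cycle map is $\Phi+O(\zeta+h)$. Hence (17) proves (a) for small $\zeta$ and $h$.

3. Let $\delta_1=0$, $\zeta\le1$, and $3h\le\tau\le1$. The constants in this step depend only on $\Delta$. Split each cycle into *segments* of $\lceil\tau/h\rceil$ samples, the last one being cut short. If a segment starts at time $k$, use its first two readings to load $(1+\theta(kh))q[k]$. Set $w=0$ at all other times.

Let $x_0$ and $x'$ be the states at the beginning and end of a cycle. A held value is at most twice the largest $|q|$ seen so far in that cycle. Gronwall's inequality gives $\|x\|+\|\dot x\|\le M\|x_0\|$ throughout the cycle. In particular, $q$ varies on a segment by at most $\chi=O(\tau)\|x_0\|$.

Let $\theta$ be the value used in the loading of a segment. If nothing is sent after the loading, then $|\tilde y-(1+\theta)q|\le2\chi$ from the second sample on. Otherwise, at the first further transmission,
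$$
\Delta|q|\le\frac\Delta2|q|+2\chi ,
$$
so both $q$ and $\tilde y$ are $O(\chi)$ on the whole segment.

It follows that $u-(1+\theta(t))q=O(\tau)\|x_0\|$, except during the first sample of each segment and on the segment where $\theta(t)$ switches. These exceptions have total length $O(\tau+h/\tau)$. Variation of constants gives
$$
\|x'-\Phi x_0\|\le M(\zeta+\tau+h/\tau)\|x_0\| .
$$

4. Fix $\zeta$ and $\tau$ so small that (17) applies in Steps 2 and 3 for all small $h$. Since $A_c$ is Hurwitz, the readings $y\equiv1$ drive the state from $0$ toward $(1/2,0)$, and hence into $\mathcal C\setminus\{0\}$ in finite time. Run the cycles of Step 3 from then on. Their initial states grow geometrically.

The number of noisy samples per cycle is bounded independently of $h$, so a cycle uses noise energy at most $M\|x_0\|^2$. Since $\|\dot x\|\le M\|x_0\|$, it produces output energy at least $\|x_0\|^2/(Mh)$. As the number of cycles tends to infinity, the initial phase becomes negligible. This proves the lower bound in (c). ∎

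## IV. Numerical Example

The mechanism of Theorem III.3 is already visible at the sampling period used in [1]. The batch reactor considered there has
$$
A_c=\begin{bmatrix}1.38&-0.2077&6.715&-5.676\\-0.5814&-4.29&0&0.675\\1.067&4.273&-6.654&5.893\\0.048&4.273&1.343&-2.104\end{bmatrix},\qquad
B_c=\begin{bmatrix}0&0\\5.679&0\\1.136&-3.146\\1.136&0\end{bmatrix},
$$
with $C=I$, $z=x_2$, $h=0.01$, $\lambda_i=1$, and $\Delta_{\min}=0.05$. For the constant gain
$$
K_1=\begin{bmatrix}-0.5466&-0.3732&-0.4618&-0.0421\\1.7706&0.1643&1.2380&-0.7572\end{bmatrix},
$$
practical stability is certified in [1] for $\Delta_{\max}\le0.214$.

We look for equilibria $A_cx^*+B_cK_1(I+\Theta)x^*=0$ with $x_1^*=1$ and $\theta_4=-0.215$. Once $x_2^*$ is chosen, the linear equations $A_cx^*+B_cu^*=0$ determine $x_3^*$, $x_4^*$, and $u^*$. Once $\theta_2$ is also chosen, the linear equations $K_1(I+\Theta)x^*=u^*$ determine $\theta_1$ and $\theta_3$. Table I gives two solutions.

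**Table I.** Equilibria of the sector model. The last four columns are rounded.

| $x_2^*$ | $\theta_2$ | $x_3^*$ | $x_4^*$ | $\theta_1$ | $\theta_3$ |
|---|---|---|---|---|---|
| $-0.1307$ | $-0.215$ | $-0.81280$ | $-0.71367$ | $-0.21438$ | $0.21491$ |
| $-0.127$ | $0$ | $-0.79803$ | $-0.69634$ | $-0.21459$ | $0.21592$ |

By the first row, the sector model has a line of noise-free equilibria at $\Delta_{\max}=0.215$. No argument based only on (2) can therefore raise the value $0.214$ to $0.215$.

The second row gives a periodic orbit of the true loop with $\delta_i=0$, for every $\Delta_{\max}\in[0.22,1)$. Put $v:=[0,\ x_2^*/8,\ 0,\ 0]^\top$ and $r:=-(I+A)^{-1}BK_1v$, and let
$$
y[k]=x^*+(-1)^kv,\qquad\tilde y[k]=(I+\Theta)x^*+(-1)^kv,\qquad x[k]=x^*+(-1)^kr .
$$
The relative error of sensor 2 alternates between $2/9$ and $2/7$, while the other three stay below $0.216$. Only sensor 2 transmits, so these signals obey the protocol.

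The orbit can be reached from $x=0$ by repeated loading. Indeed, loading $\psi$ maps $x$ to $A^2x+BK_1\psi$. The pair $(A^2,BK_1)$ is controllable because $(A_c,B_c)$ is controllable, $K_1$ has rank two, and $2h\|A_c\|<\pi$.

We have $(I+A)^{-1}B=\frac h2\varphi(A_ch/2)B_c$ with $\varphi(s)=\tanh(s)/s$. The bounds $\|A_c\|\le15$ and $\|B_cK_1v\|\le2.36\|v\|$ then give $\|r\|\le0.012\|v\|$. Hence $\|w[k]\|\le1.012\,|x_2^*|/8$ on the orbit, while the mean of $z[k]^2$ is at least $(x_2^*)^2$. We conclude that
$$
\gamma(0.01)>7.9\qquad\text{for all }\Delta_{\max}\in[0.22,1).
$$
For comparison, the zero-frequency gain from $w$ to $z$ is about $0.42$ when every sample is sent.

## V. Conclusion

Under fast sampling, with noise on every sensor and relative thresholds below one, the sector model at the lower threshold bounds the true $\ell^2$-gain from below. When the performance signal dominates the noise-free measurement, inequality (6) limits what an analysis can gain from the TOD rule. For infinite model gain, its leading constant is optimal for most small thresholds. For practical stability, the sector model can be conservative by an arbitrarily large factor.

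We have not estimated the separate gap between the LMIs of [1] and the exact gain of the sector model, which comes from the choice of Lyapunov functions and multipliers. The lower bounds do not cover disturbances that enter only the state equation. The optimal constant for $d\notin\mathcal D$ and the rate of convergence in $h$ also remain open.
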